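# Sharp Limits of Trust Region Solvers with Inexact Hessian-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A trust region solver proposed for neural networks obtains its Hessian-vector products from finite differences, with a reported relative error of at most 1%. We ask what fraction of the optimal decrease of the subproblem any solver can guarantee from $T$ products with worst-case relative error $\delta$ in dimension $d$. We count only products. We assume unit radius, Hessian norm at most 1 and gradient norm at least $2^{-d}$, and no bound on the condition number.

In the first part, we locate the threshold for every fixed $\delta\in(0,1)$. If $T$ grows at a smaller exponential rate than $(1-\delta^2)^{-d/2}$, the best expected fraction tends to zero, even for convex subproblems. At any larger rate it stays bounded away from zero.

In the second part, we compute the fraction for small $\delta$. Suppose $\log d\ll\log T\ll d$ and $\delta\sqrt{d/(2\log T)}\to s>0$. The best fraction tends to $0$ if $s>1$ and to exactly $1/(1+s)$ if $s<1$. For convex subproblems and $s<1$ it is $1-\Theta(\delta)$.

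## 1 Introduction

Second order methods for large models access the Hessian $H$ through products $Hv$. Anonymous (n.d.) proposes a gradient based solver for the non-convex trust region subproblem and argues that it reaches a global minimizer at an asymptotically linear rate. The analysis assumes exact products. The implementation replaces them by differences of gradients, on the grounds that the measured error satisfies

$$\|\widehat{Hv}-Hv\|\le\delta\|Hv\| \tag{1}$$

with $\delta=1\%$. It is natural to ask how much of the global guarantee can be extended to products satisfying (1), by this solver or by any other.

In this paper, we answer the question with matching lower and upper bounds. We measure a step by its *gain*, the fraction of the optimal model decrease that it achieves. A gain bounded away from zero is the classical requirement on a step in second order convergence theory (Moré & Sorensen, 1983). Under the normalization in the abstract, and for worst-case errors, we prove the following as $d\to\infty$.

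- **An exact threshold.** Fix $\delta\in(0,1)$ and allow $e^{cd}$ products. A constant expected gain is impossible if $c<\frac12\log\frac1{1-\delta^2}$, and possible if $c$ exceeds this value.
- **The value above the threshold.** Let $\log d\ll\log T\ll d$ and $\delta\sqrt{d/(2\log T)}\to s>0$. The best gain tends to $0$ for $s>1$ and to $1/(1+s)$ for $s<1$. It therefore jumps from $0$ to $1/2$. On convex subproblems it jumps from $0$ to $1$.
- **The precision needed with polynomially many products.** Let $T=d^k$ with $k\ge6$ fixed, $\rho_d=\sqrt{\log d/d}$ and $1/d\le\epsilon\le1/2$. The largest error that permits gain $1-\epsilon$ is $\Theta(\epsilon\rho_d)$. On convex subproblems it is $\Theta(\min\{\rho_d,\sqrt{\epsilon\rho_d}\})$.

The lower bounds hold for all randomized solvers. For $\delta=1\%$ and $d=10^7$, the threshold $(1-\delta^2)^{-d/2}$ exceeds $e^{500}$.

The hard instances are simple, and most of the work goes into showing that there are no harder ones. Two obstacles arise. First, a matrix that fits the answers is only known to agree with $H$ to about $2\delta$ on the queries, and this factor of two would change the exponent of the threshold. Second, a small residual does not imply a good function value when $H$ is ill-conditioned. Lemmas 4 and 6 remove the factor of two, and Lemma 7 removes the condition number.

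## 2 Background and Related Work

### 2.1 Trust region subproblem with inexact products

For a known vector $g\in\mathbb R^d$, $d\ge3$, and a symmetric matrix $B$, let

$$f_B(z)=\tfrac12z^\intercal Bz+g^\intercal z,\qquad V(B)=-\min_{\|z\|\le1}f_B(z).$$

An instance is a pair $(H,g)$ with $H$ symmetric, $\|H\|\le1$ and $\|g\|\ge\gamma$, where $\gamma\in(0,1/8]$ is known. The point $-\gamma g/\|g\|$ shows that $V(H)\ge\gamma^2/2$. Our upper bounds on the number of products depend on $\gamma$ only through $\log(1/\gamma)$.

A *$\delta$-oracle* answers each query $v$ with a vector $\widehat{Hv}$ satisfying (1). The answer may depend on earlier queries. A solver knows $g$ and $\delta$, makes at most $T$ adaptive queries, and returns $z$ with $\|z\|\le1$. It may use randomness, and all its other computation is exact and free. Its gain is

$$\frac{\max\{0,-f_H(z)\}}{V(H)}\in[0,1].$$

Let $G=G(d,\delta,T,\gamma)$ be the supremum over solvers of the expected gain on the worst instance and $\delta$-oracle. Let $G_+$ be the same quantity for instances with $H\succeq0$. Clearly $G\le G_+$.

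### 2.2 Solvers and lower bounds for exact products

With exact products, $d$ queries reveal $H$, and $O(\epsilon^{-1/2}\log d)$ queries give additive error $\epsilon$ with constant probability (Carmon & Duchi, 2018; see also Hazan & Koren, 2016). Braverman et al. (2020) and Dereziński et al. (2026) prove lower bounds for randomized eigenvalue and linear system solvers. These results concern the speed of convergence. Under (1), $d$ queries no longer determine $H$, and the attainable accuracy itself is in question.

### 2.3 Other error models

Inexact Krylov theory (Simoncini & Szyld, 2003) and the noisy power method (Hardt & Price, 2014) give sufficient conditions on the errors for particular iterations. The latter requires the noise along the leading eigenvector to be of order $d^{-1/2}$, close to our scale $\rho_d$. Xu et al. (2017) analyze trust region methods with additive Hessian errors.

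Another line of work studies *gradients* with relative error (Vasin et al., 2025), including a lower bound for linear-span methods on quadratics (Vasin & Gasnikov, 2026). There the error vanishes at the minimizer, so gradient descent still converges to it. The error in (1) need not vanish at the minimizer.

Our lower bounds hide a random direction behind an erroneous oracle. This idea is standard, and Singer & Vondrák (2015) and Risteski & Li (2016) use it for noisy function values. Our contribution is to determine the limits under (1) from both sides, for which we know of no earlier matching bounds.

**Notations:** $\|\cdot\|$ is the Euclidean norm or the operator norm, and $\|x\|_W^2=x^\intercal Wx$. For symmetric $B$, the matrices $|B|$ and $\operatorname{sgn}(B)$ are defined through the eigenvalues, with $\operatorname{sgn}(0)=1$. Logarithms are natural. Throughout, $\rho\in(0,1)$ is a parameter and

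$$s=\delta/\rho,\qquad Q(\rho)=(1-\rho^2)^{-d/2}.$$

Roughly $Q(\rho)$ unit vectors are needed for one of them to have correlation $\rho$ with an unknown direction.

## 3 Limits of Trust Region Subproblem Solvers

In this section, we first give the hard instances and then two solvers that match them. All proofs are in the appendix.

### 3.1 Hard instances

Fix a unit vector $u$ and let $g=-\gamma u$. Let $w$ be a uniformly random unit vector, chosen orthogonal to $u$ in case (c). The oracle answers with a fixed matrix $H_0$ unless the query is well correlated with $w$.

| Case | $H_0$ | $H$ |
|---|---|---|
| (a) | $(1-\delta^2)I$ | $I-ww^\intercal$ |
| (b) | $-\frac12I$ | $H_0-\frac s2ww^\intercal$ |
| (c) | $\frac12uu^\intercal+\frac\rho2(I-uu^\intercal)$ | $H_0+\frac{\delta}{2(1+\delta)}(uw^\intercal+wu^\intercal)$ |

**Theorem 1.** *(Lower bounds) Let $\delta,\rho\in(0,1)$ and $p=\min\{1,(T+1)(1-\rho^2)^{(d-2)/2}\}$.*

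*(a) If $s\ge1$, then $G_+\le p+\sqrt{\gamma d}+\dfrac{\sqrt\gamma}{2(1-\rho^2)}$.*

*(b) If $s\le1$, then $1-G\ge(1-p)\,\dfrac{s(1-\rho^2)-4\gamma}{1+s}$.*

*(c) If $s\le1$, then $1-G_+\ge(1-p)\,\dfrac{(1-\rho^2)\,s\delta}{(1+\delta)^2}$.*

**Remarks:** In (a), the zero eigenvalue can be lowered to $-\min\{1,(1-\delta^2)(s-1)\}$. With probability at least $1-p$, the output is then still not a direction of negative curvature.

Some solvers fail already in dimension two. Take (a) with $\rho=\delta$ and a fixed $w$ with $w^\intercal u=\delta$. Every multiple of $g$ is answered by a multiple of $g$. A solver whose queries and output are linear combinations of $g$ and earlier answers never leaves this line, so its gain is at most $\gamma/(2\delta(1-\delta^2))$. This applies to Algorithm 2 of Anonymous (n.d.), to truncated conjugate gradients and to the Lanczos method started from $g$.

The errors in (a) and (b) can come from actual finite differences.

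**Proposition 2.** *(Finite differences) Fix a step length $h>0$ and $\rho'\in(0,\rho)$. Parts (a) and (b) of Theorem 1 remain true, with $\rho'$ in place of $\rho$ in the definition of $p$, if we allow only $\delta$-oracles of the form*

$$\widehat{Hv}=\frac{\|v\|}{h}\Big(\nabla F\big(hv/\|v\|\big)-\nabla F(0)\Big),$$

*where $F\in C^\infty(\mathbb R^d)$, $\nabla F(0)=g$ and $\nabla^2F(0)=H$.*

### 3.2 Reaching the threshold

A set $\mathcal N$ of unit vectors is a *$\rho$-cover* if every unit vector $w$ has $|w^\intercal b|\ge\rho$ for some $b\in\mathcal N$. The following bound is a weak form of classical covering estimates (Rogers, 1963).

**Lemma 3.** *There is a $\rho$-cover of size $O(d^2\log d)\,Q(\rho)$, with a universal constant.*

We use the points of a cover as right-hand sides of linear systems. The next lemma solves such a system to residual almost $\delta$, with no factor of two, even if the matrix is indefinite and $\delta$ is close to 1.

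**Lemma 4.** *(Linear systems) Let $\delta,\omega\in(0,1)$ and $\xi\in(0,1/2]$. Let $A$ be symmetric with singular values in $[\omega,2]$, and let $b$ be a unit vector. A deterministic algorithm finds $x$ with $\|Ax-b\|\le\delta+\xi$ using $O\big(d^2\log\frac{2}{\xi\omega(1-\delta)}\big)$ queries to a $\delta$-oracle for $A$.*

The algorithm is a cutting plane method in the space of matrices. Its cuts may remove the true matrix, but only when the current query is already good. We cannot tell when this happens, so we average the queries with weights obtained by duality. This last device follows Papadimitriou & Roughgarden (2008) and the accuracy certificates of Nemirovski et al. (2010).

Suppose $\rho>\delta$ and we solve one system for each point of a $\rho$-cover. The matrices compatible with these solutions form a convex set of invertible matrices. On this set $V$ varies by a bounded factor, so a single random step is good in expectation for all of them.

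**Theorem 5.** *(Constant gain) Let $0<\delta<\rho<1$. A randomized solver achieves expected gain at least $\frac14e^{-6/(1-s)}$ on every instance, using*

$$O\Big(d^5\log d\cdot\log\frac{2}{\gamma(\rho-\delta)}\Big)\,Q(\rho)$$

*products.*

### 3.3 Best gain above the threshold

We now assume $\delta\le1/50$ and write $\hat\delta=\delta+3\delta^2$. Given a query $v$ with answer $y$, we say that a symmetric matrix $B$ *passes* if

$$\|y-Bv\|\le\frac{\delta}{1-\delta}\|y\|+\eta\|v\|, \tag{2}$$

where $\eta$ is a small tolerance. This condition is convex in $B$.

A point of a convex body is *central* if every hyperplane through it leaves at most $2/3$ of the volume on each side. Algorithm 1 is a center of gravity method (Levin, 1965; Newman, 1965) that looks for a matrix passing a list of tests built from that same matrix.

**Algorithm 1** Subproblem solver for inexact products

> **Input:** $g$, $\delta$, $\gamma$ and a $\rho$-cover $\mathcal N$.
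>
> 1. Set $\omega=\delta^2\gamma^2/2$ and $\eta=\delta^2\omega/2$. Set $\mathcal K=\{B:-I\preceq B\preceq2I\}$. If $H\succeq0$ is known, set $\mathcal K=\{B:0\preceq B\preceq3I\}$ instead.
> 2. Choose a central point $B$ of $\mathcal K$. Set $\bar B=B+\omega\operatorname{sgn}(B)$ and $W=|\bar B|=|B|+\omega I$.
> 3. Compute a global minimizer $z$ of $f_{\bar B}$ on the unit ball, and its projection $z_+$ on the positive eigenspace of $\bar B$.
> 4. For each $b\in\mathcal N$, query $v=W^{-1}b$, receive $y$, and then query $W^{-1}(y-Bv)$.
> 5. Let $\Pi_t$ project on the eigenvectors of $W$ with eigenvalue at most $t$. Query the distinct nonzero vectors among $\Pi_tz$ and $\Pi_tz_+$, $t>0$. There are at most $2d$.
> 6. If $B$ passes all queries of this round, **return** $z$. Otherwise remove from $\mathcal K$ every matrix that fails one of them, and go to line 2.

In the next two lemmas, $B$, $W$ and $z$ belong to the last round, and $D=H-B$. The first query in line 4 bounds $D$ by about $2sW$. The second query follows the observed discrepancy and improves the bound to about $sW$.

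**Lemma 6.** *(Spectral error) Algorithm 1 stops after $O(d^2\log\frac1{\delta\gamma})$ rounds. At that point $\|DW^{-1}\|\le2\hat\delta/\rho$ and*

$$-\alpha W\preceq D\preceq\alpha W,\qquad\alpha=\hat\delta/\rho+2\hat\delta.$$

On the returned step the error is smaller still. Line 5 controls $D$ on the low curvature part of the step. For the high curvature part, we use the symmetry of $D$ to transpose the bound of Lemma 6. The splitting argument is that of real interpolation (Bergh & Löfström, 1976).

**Lemma 7.** *(Error on the step) For $x\in\{z,z_+\}$, we have $\|Dx\|_{W^{-1}}\le\chi\|x\|_W$ with $\chi=4\hat\delta/\sqrt\rho$.*

It remains to turn these two estimates into a bound on the gain.

**Lemma 8.** *(Perturbation) Let $\bar B$ be symmetric and invertible, and let $W=|\bar B|$. Define $z,z_+$ as in line 3. Suppose a symmetric $D$ satisfies $\pm D\preceq\alpha W$ and $\|Dx\|_{W^{-1}}\le\chi\|x\|_W$ for $x\in\{z,z_+\}$, where $\alpha,\chi\in[0,1)$. Then $\bar H=\bar B+D$ satisfies*

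$$-f_{\bar H}(z)\ge\frac{1-\chi}{1+\alpha+2\chi+\chi^2/(1-\alpha)}\,V(\bar H).$$

*If $\bar B\succ0$, then also*

$$-f_{\bar H}(z)\ge\Big(1-\frac{\chi^2}{(1-\alpha)(1-\chi)}\Big)V(\bar H).$$

**Theorem 9.** *(Matching gain) Let $0<\delta\le1/50$ and $\rho\in(0,1)$, with $s\le1-12\delta$. With the cover of Lemma 3, Algorithm 1 is deterministic and uses $O(d^4\log d\cdot\log\frac1{\delta\gamma})\,Q(\rho)$ products. Its gain is at least*

$$\frac1{1+s}-\frac{25\sqrt{s\delta}}{1-s}.$$

*If $H\succeq0$ is known, its gain is at least $1-\dfrac{100\,s\delta}{1-s}$.*

Note that $\sqrt{s\delta}=s\sqrt\rho$. If $\rho\to0$ and $s$ stays bounded away from 1, the error term in the first bound is thus of lower order than the loss $s/(1+s)$. We have not optimized the constants 25 and 100.

## 4 Three Budgets

Combining Theorems 1, 5 and 9 gives the results stated in the introduction.

**Corollary 10.** *Let $\gamma=2^{-d}$ and $d\to\infty$.*

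1. *(Exponential budget) Fix $\delta\in(0,1)$ and $c>0$, and let $T=\lfloor e^{cd}\rfloor$. If $c<\frac12\log\frac1{1-\delta^2}$, then $G,G_+\to0$. If $c>\frac12\log\frac1{1-\delta^2}$, then $\liminf G>0$.*

2. *(Intermediate budget) Suppose $\log T/\log d\to\infty$, $\log T/d\to0$ and $\delta\sqrt{d/(2\log T)}\to s_0\in(0,\infty)$. If $s_0>1$, then $G,G_+\to0$. If $s_0<1$, then $G\to1/(1+s_0)$ and $1-G_+=\Theta(\delta)$, with constants depending on $s_0$.*

3. *(Polynomial budget) Fix an integer $k\ge6$. Let $T=d^k$, $\rho_d=\sqrt{\log d/d}$ and $1/d\le\epsilon\le1/2$. The supremum of the $\delta$ with $G\ge1-\epsilon$ is $\Theta(\epsilon\rho_d)$. The supremum of the $\delta$ with $G_+\ge1-\epsilon$ is $\Theta(\min\{\rho_d,\sqrt{\epsilon\rho_d}\})$. The constants depend only on $k$.*

## 5 Discussion

We have shown that a fixed relative error, however small, does not by itself support a global guarantee for the trust region subproblem in high dimension, unless exponentially many products are used. With polynomially many products, a constant gain requires an error of order at most $\sqrt{\log d/d}$. A sufficiently small multiple of this order is enough, whatever the condition number.

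These are worst-case statements. They do not say that the losses of real networks hide curvature in this way, and Proposition 2 concerns one fixed differencing length. Our solvers store full matrices and serve to show that the lower bounds are tight. We have not determined the exact gain above the threshold for a fixed $\delta$, or the leading constant of the loss in the convex case.

## References

Anonymous. Better generalization by efficient trust region method. Manuscript under double-blind review, n.d.

J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

Y. Carmon and J. C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. In *NeurIPS*, 2018.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. *arXiv:2602.04842*, 2026.

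B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. In *NeurIPS*, 2014.

E. Hazan and T. Koren. A linear-time algorithm for trust region problems. *Mathematical Programming*, 158, 2016.

A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6, 1965.

J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 4, 1983.

A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35, 2010.

D. J. Newman. Location of the maximum on unimodal surfaces. *Journal of the ACM*, 12, 1965.

C. H. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *Journal of the ACM*, 55, 2008.

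A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. In *NeurIPS*, 2016.

C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 10, 1963.

V. Simoncini and D. B. Szyld. Theory of inexact Krylov subspace methods and applications to scientific computing. *SIAM Journal on Scientific Computing*, 25, 2003.

Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. In *NeurIPS*, 2015.

A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. *arXiv:2611.38643*, 2026.

A. Vasin, V. Krivchenko, D. Kovalev, F. Stonyakin, N. Tupitsa, P. Dvurechensky, M. Alkousa, N. Kornilov, and A. Gasnikov. On solving minimization and min-max problems by first-order methods with relative error in gradients. *arXiv:2503.06628*, 2025.

P. Xu, F. Roosta-Khorasani, and M. W. Mahoney. Newton-type methods for non-convex optimization under inexact Hessian information. *arXiv:1708.07164*, 2017.

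## A Proofs

We use three standard facts.

**Optimality.** A global minimizer $z$ of $f_B$ on the unit ball has a multiplier $\lambda\ge0$ with $(B+\lambda I)z=-g$, $B+\lambda I\succeq0$ and $\lambda(1-\|z\|)=0$ (Moré & Sorensen, 1983). Since $|B|\preceq B+2\lambda I$, this gives

$$2V(B)=z^\intercal(B+\lambda I)z+\lambda\ \ge\ z^\intercal|B|z. \tag{3}$$

Expanding $f_B(x)+\frac\lambda2\|x\|^2$ around $z$ gives

$$f_B(x)\ge-V(B)+\tfrac12(x-z)^\intercal(B+\lambda I)(x-z)\qquad\text{for }\|x\|\le1. \tag{4}$$

**Random directions.** If $w$ is uniform on the unit sphere of $\mathbb R^n$, $n\ge2$, then $w_1^2\sim\mathrm{Beta}(\frac12,\frac{n-1}2)$. This law is stochastically dominated by $\mathrm{Beta}(1,\frac{n-1}2)$, so

$$\Pr(|w_1|>\rho)\le(1-\rho^2)^{(n-1)/2}. \tag{5}$$

For $n\ge3$, the density of $w_1$ is $c_n(1-t^2)^{(n-3)/2}$ with $\frac12\le c_n\le\frac12\sqrt n$.

**Central points.** Every closed halfspace containing the centroid of a convex body contains at least $1/e$ of its volume (Grünbaum, 1960). Since $1/e>1/3$, all points close enough to the centroid are central. In particular, a convex body of symmetric matrices has an invertible central point.

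### A.1 Proof of Theorem 1 and the remarks

*Proof.* Let $v_\perp=v-(u^\intercal v)u$. Call $v$ *blind* if $|w^\intercal v|\le\rho\|v\|$ in cases (a) and (b), and if $|w^\intercal v|\le\rho\|v_\perp\|$ in case (c). The oracle returns $H_0v$ on blind queries and $Hv$ on all others. We check below that it is a $\delta$-oracle.

Fix the solver's random choices and run it with the answers $H_0v$. The resulting queries and output do not depend on $w$. By (5) and a union bound, they are all blind with probability at least $1-p$. On this event, induction shows that the run against our oracle is the same run. Hence the output $z$ is blind with probability at least $1-p$. The gain never exceeds 1, so it suffices to bound the gain of blind outputs and average over $w$.

**(a)** Consider more generally $H=I-(1+\mu)ww^\intercal$ with $0\le\mu\le(1-\delta^2)(s-1)$. Let $v$ be a blind unit vector and $t=w^\intercal v$. Then $|t|\le\rho\le\delta$ and $(1-\delta^2+\mu)|t|\le(1-\delta^2)\delta$. Therefore

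$$\begin{aligned}\|(H_0-H)v\|^2&=\delta^4(1-t^2)+(1-\delta^2+\mu)^2t^2\\&\le\delta^4(1-t^2)+\delta^2(1-\delta^2)(1-t^2)=\delta^2(1-t^2)\le\delta^2\|Hv\|^2.\end{aligned}$$

So the oracle is valid. Since $(1+\mu)\rho^2\le s\rho^2<1$, blind vectors have nonnegative curvature. This proves the first remark.

Now take $\mu=0$. A blind $z$ satisfies

$$f_H(z)\ge\tfrac12(1-\rho^2)\|z\|^2-\gamma\|z\|\ge-\frac{\gamma^2}{2(1-\rho^2)}.$$

The points $\pm w$ show that $V(H)\ge\gamma|w^\intercal u|$. The gain of $z$ is thus at most $\gamma/(2(1-\rho^2)|w^\intercal u|)$, which also proves the second remark. Finally, $\Pr(|w^\intercal u|<\sqrt\gamma)\le2c_d\sqrt\gamma\le\sqrt{\gamma d}$, and (a) follows.

**(b)** For blind $v$,

$$\|(H_0-H)v\|=\tfrac s2|w^\intercal v|\le\tfrac\delta2\|v\|\le\delta\|Hv\|.$$

A blind $z$ has $-f_H(z)\le\frac14(1+s\rho^2)+\gamma$. The points $\pm w$ show that $V(H)\ge\frac14(1+s)$. Dividing gives (b).

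**(c)** Let $\phi=\delta/(1+\delta)$, so that $\phi<\min\{\rho,1/2\}$. Then $\|H\|\le1$, and $H\succ0$ because $\phi^2<\rho$. For blind $v$,

$$\|(H-H_0)v\|^2=\tfrac{\phi^2}4\big((u^\intercal v)^2+(w^\intercal v)^2\big)\le\phi^2\|H_0v\|^2.$$

It follows that $\|Hv\|\ge(1-\phi)\|H_0v\|$. Since $\phi/(1-\phi)=\delta$, the oracle is valid.

For $x=au+x_\perp$ we have

$$f_H(x)=\tfrac14\big(a^2+\rho\|x_\perp\|^2+2\phi a\,w^\intercal x\big)-\gamma a.$$

The unconstrained minimizer has $a=2\gamma/(1-\phi^2/\rho)\le1/2$ and $x_\perp=-(\phi a/\rho)w$. It lies in the unit ball, so $V(H)=\gamma^2/(1-\phi^2/\rho)$.

For blind $x$, we have $\rho\|x_\perp\|^2+2\phi a\,w^\intercal x\ge-\phi^2\rho a^2$, and hence $-f_H(x)\le\gamma^2/(1-\phi^2\rho)$. The gain of a blind output is therefore at most

$$\frac{1-\phi^2/\rho}{1-\phi^2\rho}\le1-\frac{\phi^2(1-\rho^2)}{\rho}=1-\frac{(1-\rho^2)s\delta}{(1+\delta)^2}.\qquad\square$$

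### A.2 Proof of Proposition 2

*Proof.* In both cases $H-H_0=aI-kww^\intercal$ for some scalars $a,k$. Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $[-\rho',\rho']$ and $1$ outside $(-\rho,\rho)$. Define

$$\Phi(x)=\tfrac12x^\intercal H_0x+\tfrac a2\,\psi(w^\intercal x)\,(\|x\|^2-1)-k\int_0^{w^\intercal x}t\,\psi(t)\,dt.$$

For unit $v$ we get $\nabla\Phi(v)=H_0v+\psi(w^\intercal v)(H-H_0)v$. Using a smooth cutoff, change $\Phi$ inside the ball of radius $1/2$ so that it equals $\frac12x^\intercal Hx$ near the origin. Set $F(x)=g^\intercal x+h^2\Phi(x/h)$.

Then $F$ has the required derivatives at $0$, and its finite difference along a unit vector $v$ is $\nabla\Phi(v)$. The error is $(1-\psi(w^\intercal v))(H_0-H)v$. It vanishes unless $v$ is blind, and for blind $v$ it satisfies (1) by A.1. The answer is $H_0v$ whenever $|w^\intercal v|\le\rho'\|v\|$. So the argument of A.1 applies with the union bound taken at $\rho'$. $\square$

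### A.3 Proof of Lemma 3

*Proof.* Let $r=(1-\rho)/(2d)$, so that $1-(\rho+2r)^2\ge(1-\rho^2)(1-1/d)$. Let $w$ be a fixed unit vector and $b$ a uniform one. Integrating the density over $\rho+r\le|t|\le\rho+2r$ gives

$$\Pr(|w^\intercal b|\ge\rho+r)\ge q:=e^{-1/2}\,r\,(1-\rho^2)^{(d-3)/2}.$$

The sphere has an $r$-net of size at most $(3/r)^d$. Draw $N=\lfloor d\log(3/r)/q\rfloor+1$ independent uniform vectors. With positive probability, every net point has absolute correlation at least $\rho+r$ with one of them. They then form a $\rho$-cover. The bound on $N$ follows because $(1-\rho)^{1/2}\log\frac{6d}{1-\rho}=O(\log d)$ uniformly in $\rho$. $\square$

### A.4 Proof of Lemma 4

*Proof.* Let $\eta=\xi\omega(1-\delta)/2$, and let $\mathcal K_1$ be the set of symmetric matrices of norm at most 3. At step $k$, choose an invertible central point $B_k$ of $\mathcal K_k$. Query $v_k=B_k^{-1}b$ and receive $y_k$. Define

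$$r_k=y_k-b,\qquad\ell_k(B)=r_k^\intercal(Bv_k-b),\qquad\mathcal K_{k+1}=\mathcal K_k\cap\{\ell_k\ge0\}.$$

We first compute a probability vector $\pi$ such that

$$\sum_k\pi_k\big(\ell_k(B)-\eta\|r_k\|\|v_k\|\big)\le0\quad\text{for all symmetric }B\text{ with }\|B\|\le2. \tag{6}$$

If some $r_k=0$, stop and put all weight on that $k$.

Otherwise each $\ell_k$ is a nonconstant affine function vanishing at $B_k$. Each step then keeps between $1/3$ and $2/3$ of the volume. After $m=O(d^2\log(3/\eta))$ steps, $\mathcal K_{m+1}$ has smaller volume than an operator norm ball of radius $\eta$. So for every $B$ with $\|B\|\le2$, there are a symmetric $E$ with $\|E\|\le\eta$ and an index $k$ with $\ell_k(B+E)<0$. Hence

$$\max_{\|B\|\le2}\ \min_{k\le m}\big(\ell_k(B)-\eta\|r_k\|\|v_k\|\big)\le0.$$

The minimax theorem now gives a $\pi$ satisfying (6). It depends only on the queries and answers.

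Let $c=1-\delta^2$. For any vector $a$, expanding squares gives

$$\|ca-b\|^2=\delta^2+c\big(\|a-b\|^2-\delta^2\|a\|^2\big).$$

For $a=Av_k$ we also have $\|a-b\|^2=\|a-y_k\|^2+2\ell_k(A)-\|r_k\|^2$ and $\|a-y_k\|\le\delta\|a\|$. Therefore

$$\|cAv_k-b\|^2\le\delta^2+c\big(2\ell_k(A)-\|r_k\|^2\big). \tag{7}$$

Next, $(1-\delta)\omega\|v_k\|\le\|y_k\|\le1+\|r_k\|$, so $2\eta\|v_k\|\le\xi(1+\|r_k\|)$. Applying (6) to $B=A$ gives

$$\sum_k\pi_k\big(2\ell_k(A)-\|r_k\|^2\big)\le\max_{r\ge0}\big(\xi r-(1-\xi)r^2\big)\le\xi^2/2.$$

By (7) and convexity, $x=c\sum_k\pi_kv_k$ satisfies $\|Ax-b\|^2\le\delta^2+\xi^2/2$. $\square$

### A.5 Proof of Theorem 5

*Proof.* Let $\xi=(\rho-\delta)/3$.

**Step 1: a shift makes the matrix invertible.** Choose $j$ uniformly from $\{1,\dots,2d\}$. Set $\tau=\frac{\gamma^2}2(\xi/2)^j$ and $A=H+\tau I$. The intervals $(-\tau/\xi,-\tau/2)$ for different $j$ are disjoint. So with probability at least $1/2$, the chosen interval contains no eigenvalue of $H$. Call such a shift *good*.

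For a good shift, each eigenvalue $\theta$ of $H$ satisfies $|\theta+\tau|\ge\tau/2$ and $|\theta+\tau|\ge(1-\xi)|\theta|$. Thus $A$ has singular values in $[\tau/2,2]$. Moreover $\delta/(1-\xi)\le\delta+\xi$, so $v\mapsto\widehat{Hv}+\tau v$ is a $(\delta+\xi)$-oracle for $A$.

**Step 2: the solver.** Take the cover $\mathcal N$ of Lemma 3. For each $b\in\mathcal N$, run the algorithm of Lemma 4 with error level $\delta+\xi$ and $\omega=\tau/2$, obtaining $x_b$. Each run takes $O(d^2(\log\frac1\gamma+d\log\frac2\xi))$ queries, whether or not the shift is good. This gives the stated count. Define the compact convex set

$$\mathcal C=\{B=B^\intercal:\ \|B\|\le2,\ \ \|Bx_b-b\|\le\delta+2\xi\ \text{ for all }b\in\mathcal N\}.$$

If $\mathcal C$ is empty, return $0$. Otherwise, note that $\mathbb Ef_B(z)$ is affine in $B$ and in the first two moments of $z$. By the minimax theorem, there is a distribution on the unit ball with

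$$\mathbb E[-f_B(z)]\ge\min_{B'\in\mathcal C}V(B')\qquad\text{for all }B\in\mathcal C. \tag{8}$$

Return a sample from it. For a good shift, Lemma 4 gives $A\in\mathcal C$.

**Step 3: $V$ varies by a bounded factor on $\mathcal C$.** Let $B\in\mathcal C$. For every unit vector $w$, some $b\in\mathcal N$ has $|w^\intercal Bx_b|\ge\rho-\delta-2\xi=\xi$. So the convex hull of the points $\pm Bx_b$ contains the ball of radius $\xi$. In particular, $B$ is invertible.

Let $D$ be the difference of any two members of $\mathcal C$. Then $\|Dx_b\|\le2\rho$ for all $b$, and hence

$$\|D|B|^{-1}\|=\|DB^{-1}\|\le\Delta:=2\rho/\xi=6/(1-s).$$

The symmetric matrix $|B|^{-1/2}D|B|^{-1/2}$ is similar to $D|B|^{-1}$, so $\pm D\preceq\Delta|B|$. Evaluating $f_{B+D/n}$ at a minimizer of $f_B$ and using (3), we get

$$V(B+D/n)\ge(1-\Delta/n)\,V(B).$$

Suppose the shift is good and $B'\in\mathcal C$. Apply this inequality along the segment from $A$ to $B'$ in $n$ equal steps, and let $n\to\infty$. The result is $V(B')\ge e^{-\Delta}V(A)$.

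Finally, $f_H\le f_A$ and $V(A)\ge V(H)-\tau/2\ge V(H)/2$. By (8), the expected gain given a good shift is at least $\frac12e^{-\Delta}$. For other shifts the gain is nonnegative. $\square$

### A.6 Proof of Lemma 6

*Proof.* Every answer $y$ to a query $v$ satisfies $\|y\|\ge(1-\delta)\|Hv\|$, so $\|y-Hv\|\le\frac\delta{1-\delta}\|y\|$. Hence the matrices $H+E$ with $0\preceq E\preceq\eta I$ pass every query and stay in $\mathcal K$. They form a fraction $(\eta/3)^{d(d+1)/2}$ of its initial volume.

A failed round intersects $\mathcal K$ with a closed convex set that excludes the central point. It therefore keeps at most $2/3$ of the volume. This bounds the number of rounds.

Now consider a query $v$ of the last round, with answer $y$. By (2),

$$\frac\delta{1-\delta}\|y\|\le\frac\delta{1-2\delta}\big(\|Bv\|+\eta\|v\|\big).$$

Also $\|Bv\|\le\|Wv\|$ and $\eta\|v\|\le\frac{\delta^2}2\|Wv\|$. For $\delta\le1/50$, the right side of (2) is thus at most $\hat\delta\|Wv\|$. Consequently

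$$\|y-Bv\|\le\hat\delta\|Wv\|,\qquad\|y-Hv\|\le\hat\delta\|Wv\|,\qquad\|Dv\|\le2\hat\delta\|Wv\|. \tag{9}$$

Let $M=DW^{-1}$. For $b\in\mathcal N$, let $b'=y-Bv$ be the discrepancy in line 4. Applying (9) to both queries of that line gives

$$\|Mb\|\le2\hat\delta,\qquad\|b'\|\le\hat\delta,\qquad\|b'-Mb\|\le\hat\delta,\qquad\|Mb'\|\le2\hat\delta^2.$$

Some $b\in\mathcal N$ has absolute correlation at least $\rho$ with a top right singular vector of $M$. For this $b$, we have $\rho\|M\|\le\|Mb\|\le2\hat\delta$, which is the first bound.

The matrix $M$ is similar to the symmetric matrix $W^{-1/2}DW^{-1/2}$. Let $\theta$ be one of its eigenvalues and $w$ a unit vector with $w^\intercal M=\theta w^\intercal$. Choose $b\in\mathcal N$ with $|w^\intercal b|\ge\rho$. Then

$$|w^\intercal b'|\ge|\theta|\rho-\hat\delta,\qquad|\theta|\,|w^\intercal b'|=|w^\intercal Mb'|\le2\hat\delta^2.$$

If $|\theta|>\hat\delta/\rho$, these give $|\theta|\rho-\hat\delta\le2\hat\delta^2/|\theta|\le2\hat\delta\rho$. In either case $|\theta|\le\alpha$. $\square$

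### A.7 Proof of Lemma 7

*Proof.* By the symmetry of $D$ and Lemma 6,

$$\|\Pi_tD\|=\|D\Pi_t\|\le\|DW^{-1}\|\,\|W\Pi_t\|\le2\hat\delta t/\rho.$$

The vector $\Pi_{t/\rho}x$ is zero or was queried in line 5, so the last bound of (9) applies to it. Splitting $x$ at the level $t/\rho$ gives

$$\|\Pi_tDx\|\le2\hat\delta\,\|W\Pi_{t/\rho}x\|+\frac{2\hat\delta t}\rho\,\|(I-\Pi_{t/\rho})x\|. \tag{10}$$

Integrating coordinate by coordinate in an eigenbasis of $W$, we have

$$\int_0^\infty\|\Pi_tDx\|^2\frac{dt}{t^2}=\|Dx\|_{W^{-1}}^2,$$

$$\int_0^\infty\|W\Pi_{t/\rho}x\|^2\frac{dt}{t^2}=\frac{\|x\|_W^2}\rho,\qquad\int_0^\infty\|(I-\Pi_{t/\rho})x\|^2\,dt=\rho\|x\|_W^2.$$

Apply the triangle inequality in $L^2(dt/t^2)$ to (10). Each of the two terms contributes $2\hat\delta\|x\|_W/\sqrt\rho$. $\square$

### A.8 Proof of Lemma 8

*Proof.* Write $V_0=V(\bar B)$, and let $\lambda$ be the multiplier of $z$. By (3), $|z^\intercal Dz|\le\chi\|z\|_W^2\le2\chi V_0$. Hence

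$$V(\bar H)\ge-f_{\bar H}(z)\ge(1-\chi)V_0. \tag{11}$$

Let $\|x\|\le1$, and split $x=x_++x_-$ along the positive and negative eigenspaces of $\bar B$. Set

$$a=\|z_+\|_W,\qquad P=\|x_+-z_+\|_W,\qquad q=x-z_+.$$

By (3), $a^2+\lambda\le2V_0$. By (4), $f_{\bar B}(x)\ge-V_0+P^2/2$. The negative eigenvalues of $\bar B$ have absolute value at most $\lambda$, so $\|q\|_W^2=P^2+\|x_-\|_W^2\le P^2+\lambda$. Therefore

$$x^\intercal Dx=z_+^\intercal Dz_++2q^\intercal Dz_++q^\intercal Dq\ge-\chi a^2-2\chi a(P+\sqrt\lambda)-\alpha(P^2+\lambda).$$

Now use $(1-\alpha)P^2-2\chi aP\ge-\chi^2a^2/(1-\alpha)$ and $2a\sqrt\lambda\le a^2+\lambda$. We obtain

$$\begin{aligned}2f_{\bar H}(x)&\ge-2V_0-\frac{\chi^2a^2}{1-\alpha}-\chi a^2-\chi(a^2+\lambda)-\alpha\lambda\\&\ge-2V_0\Big(1+\alpha+2\chi+\frac{\chi^2}{1-\alpha}\Big).\end{aligned}$$

This bounds $V(\bar H)$ from above, and with (11) it proves the first claim.

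If $\bar B\succ0$, then $z_+=z$ and $\|q\|_W=P$. The term $z^\intercal Dz$ cancels in the difference of function values, so

$$f_{\bar H}(x)-f_{\bar H}(z)\ge\frac{1-\alpha}2P^2-\chi aP\ge-\frac{\chi^2V_0}{1-\alpha}.$$

By (11), $V_0\le V(\bar H)/(1-\chi)$. This proves the second claim. $\square$

### A.9 Proof of Theorem 9

*Proof.* Each round uses at most $2|\mathcal N|+2d$ products, so the count follows from Lemmas 3 and 6. The assumptions give

$$\alpha\le s+6\delta,\qquad1-\alpha\ge\frac{1-s}2,\qquad\chi\le4.24\sqrt{s\delta}\le0.6,\qquad\delta\le s.$$

By Lemmas 6 and 7, Lemma 8 applies to $\bar H=\bar B+D=H+\omega\operatorname{sgn}(B)$.

On the unit ball, $|f_{\bar H}-f_H|\le\omega/2$, and $\omega\le\delta^2V(H)$. So a bound $-f_{\bar H}(z)\ge\beta V(\bar H)$ with $\beta\in[0,1]$ implies gain at least $\beta-\delta^2$. For $\beta<0$ this conclusion is trivial.

The first claim of Lemma 8 therefore gives gain at least

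$$\frac1{1+s}-6\delta-3\chi-\frac{2\chi^2}{1-s}-\delta^2\ \ge\ \frac1{1+s}-\frac{25\sqrt{s\delta}}{1-s}.$$

If $H\succeq0$ is known, then $B\succeq0$ and $\bar B\succ0$. The second claim gives gain at least

$$1-\frac{5\chi^2}{1-s}-\delta^2\ \ge\ 1-\frac{100\,s\delta}{1-s}.\qquad\square$$

### A.10 Proof of Corollary 10

*Proof.* **Part 1.** If $c$ is below the threshold, take $\rho=\delta$ in Theorem 1(a). Then $p\to0$. If $c$ is above it, fix $\rho>\delta$ with $\frac12\log\frac1{1-\rho^2}<c$ and apply Theorem 5.

**Part 2.** Let $\rho_0=\sqrt{2\log T/d}$. Then $\rho_0\to0$, $\delta\to0$ and $\log(1/\delta)=O(\log d)$. Fix a small $\nu>0$.

For $\rho=(1+\nu)\rho_0$, we have $p\le(T+1)e^{-\rho^2(d-2)/2}\to0$ and $s\to s_0/(1+\nu)$. If $s_0>1$, Theorem 1(a) gives $G_+\to0$. If $s_0<1$, parts (b) and (c) give

$$\limsup G\le\frac1{1+s_0/(1+\nu)},\qquad1-G_+=\Omega(\delta).$$

For $s_0<1$ and $\rho=(1-\nu)\rho_0$, Theorem 9 applies for large $d$. It uses $T^{(1-\nu)^2+o(1)}\le T$ products and gives

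$$\liminf G\ge\frac1{1+s_0/(1-\nu)},\qquad1-G_+=O(\delta).$$

Letting $\nu\to0$ gives the limit of $G$.

**Part 3.** For the upper bounds on $\delta$, take $\rho=\sqrt{2k+2}\,\rho_d$, so that $p\to0$. By Theorem 1(a), a gain of at least $1/2$ forces $\delta<\rho$ for large $d$. Since $\epsilon\ge1/d$, the term $4\gamma$ in part (b) is negligible, and $G\ge1-\epsilon$ forces $\delta/\rho=O(\epsilon)$. By part (c), $G_+\ge1-\epsilon$ forces $\delta^2/\rho=O(\epsilon)$.

Conversely, apply Theorem 9 with $\rho=\rho_d$. Take $\delta=\epsilon\rho_d/2$ in the general case and $\delta=\frac1{20}\min\{\rho_d,\sqrt{\epsilon\rho_d}\}$ in the convex case. For large $d$, the gain is at least $1-\epsilon$ in both cases. Since $Q(\rho_d)=O(\sqrt d)$, the number of products is $O(d^{5.5}\log d)$, which is eventually at most $d^k$. $\square$
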